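# The price of overlapping information in multi-source heterogeneity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong et al. (2023) fit a finite mixture of regressions to molecular and imaging data, with a penalty that discourages any subgroup from using two correlated variables from different sources. We determine how far this approach can go when the sources nearly duplicate each other. We assume centered Gaussian covariates, Gaussian errors, bounded parameters, and at most $K$ subgroups, with $K\ge2$ fixed. Let $L=\lfloor\log_2K\rfloor+1$. Suppose that there are $p$ independent molecular–imaging pairs with correlation $1-\varepsilon\ge1/2$, that the sparsity is a fixed $s\ge L$, and that no subgroup uses both members of a pair. The minimax Wasserstein risk is then of exact order

$$\min\{1,\ (\log p/n)^{1/4}+n^{-1/(4K-2)}+(n\varepsilon^{L})^{-1/(2L)}\}.$$

Consistency therefore requires $n\varepsilon^L\to\infty$. The exponent is $L-1$ for an oracle that knows the supports, and at least $2K-1$ without the restriction on pairs. The suitably tuned global maximizer of the penalized likelihood attains the rate up to a power of $\log(np)$. For $K\ge8$, the consistency threshold is reached, up to a logarithm, even without the overlap penalty. For $4\le K\le7$, we construct a design on which that penalty saves a factor $1/\varepsilon$ in sample size, up to a logarithm, over every estimator that ignores the source labels.

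*Key words and phrases:* Collinearity; Data integration; Finite mixture of regressions; Minimax lower bound; Variable selection.

## 1. Introduction

Cancer studies often record both gene expressions and histopathological imaging features, and the effects of these variables may differ across unobserved subgroups of patients. The penalized finite mixture of regressions (FMR) is a standard tool for finding such subgroups (Khalili and Chen, 2007; Städler et al., 2010). Because the two sources partly duplicate each other, Zhong et al. (2023) add a penalty on every correlated molecular–imaging pair selected within a subgroup. They prove that an oracle estimator, which is given the true supports, converges at the parametric rate and is a local maximizer of their criterion.

These results do not say what the overlap costs, although it can be extreme. In their simulations, 200 imaging variables are linear functions of molecular variables plus noise with standard deviation 0.01. In a single regression, choosing between two variables with correlation $1-\varepsilon$ takes about $1/\varepsilon$ subjects. In a mixture, one must also learn which variables act together in the same subgroup, and this turns out to be much harder.

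For $K$-component location mixtures, the minimax rate is $n^{-1/(4K-2)}$ in one dimension (Heinrich and Kahn, 2018; Wu and Yang, 2020), with an additional fourth-root term in high dimensions (Doss et al., 2023). Recent studies quantify the effects of separation and sparsity (Nguyen et al., 2026; Pham et al., 2026). For FMR, Do et al. (2025) and Khalili et al. (2026) study estimation and selection under a fixed covariate distribution. Whitening the covariates and applying the moment bounds of Doss et al. gives, in fixed dimension, a sufficient sample size of order $\varepsilon^{-(2K-1)}$. This argument makes no use of the structure that the overlap penalty promotes. Related penalties have been analyzed for a single regression (Campbell and Allen, 2017; Takada et al., 2018).

The closest combinatorial results concern binary vectors. A distribution on $K$ binary strings is determined by its marginals of order $\lfloor\log_2K\rfloor+1$, and parity shows that this is sharp. This fact and the associated halving argument underlie population recovery (Wigderson and Yehudayoff, 2016). They also underlie support recovery in mixtures with designed or independent covariates (Gandikota et al., 2021; Mazumdar and Pal, 2022); see also Chen and Moitra (2019). We borrow both parity and halving. In our problem, however, the coefficients are continuous, subgroups may merge, and the correlated pairs may form an arbitrary graph.

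This article makes three contributions for Gaussian models with bounded parameters. First, we find the exact minimax rates of estimation and selection for paired sources at fixed sparsity. The exponent of $1/\varepsilon$ is logarithmic in $K$, and exactly one larger than for the oracle. Second, we prove a dimension-free inverse inequality for designs whose overlap-free submodels are well conditioned, and use it to analyze the global maximizer of the criterion of Zhong et al. Third, for every $K\ge4$ we determine whether the overlap penalty can lower the worst-case exponent. It can if $K\le7$, and it cannot if $K\ge8$.

## 2. Methods

### 2.1 Overlap-free heterogeneity models

Let $V=(X',Z')'\sim N(0,\Sigma)$ consist of $p$ molecular and $q$ imaging variables with unit variances, and put $P=p+q$. We observe $n$ independent copies of $(V,y)$, where

$$f_\theta(y\mid V)=\sum_{k=1}^K\frac{\mu_k}{\sigma_k}\,\varphi\Big(\frac{y-\langle V,\xi_k\rangle}{\sigma_k}\Big),\qquad \xi_k=(\alpha_k',\beta_k')', \tag{2.1}$$

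and $\varphi$ is the standard normal density. In the parameter space $\Theta$, $\mu$ is any probability vector, $\|\xi_k\|\le1$, and $1/2\le\sigma_k\le2$. Components may coincide. Throughout, $K\ge2$ is fixed and $L=\lfloor\log_2K\rfloor+1$.

The target is $G_\theta=\sum_k\mu_k\delta_{\xi_k}$, and the loss is the Euclidean 1-Wasserstein distance $W$. We write $H(\theta,\tilde\theta)$ for the Hellinger distance between the laws of $(V,y)$, normalized so that $H^2\le2$.

Using the cutoff of Zhong et al., we say that $X_j$ and $Z_l$ *overlap* if $|\mathrm{corr}(X_j,Z_l)|\ge0.15$. A set of variables is *overlap-free* if it contains no overlapping pair. We call $\theta$ and $G_\theta$ overlap-free if the support of each $\xi_k$ is. Three classes are compared:

- $\Theta_s$, in which each $\xi_k$ has at most $s$ nonzero entries;
- $\Theta_s^\circ$, the overlap-free part of $\Theta_s$;
- the oracle class $\Theta(S)$, in which each $\xi_k$ is supported in a known overlap-free set $S_k$ of size at most $s$.

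The criterion of Zhong et al. is

$$Q(\theta)=\sum_{i=1}^n\log f_\theta(y_i\mid V_i)-n\sum_{k,j}\rho(|\xi_{kj}|;\gamma,\lambda_1)-n\lambda_2\sum_{k,j,l}c_{jl}\,\chi_\tau(\alpha_{kj})\chi_\tau(\beta_{kl}). \tag{2.2}$$

Here $\rho(x;\gamma,\lambda)=\int_0^x(\lambda-z/\gamma)_+\,dz$ is the minimax concave penalty (MCP; Zhang, 2010). The weight $c_{jl}$ is the absolute sample correlation of $X_j$ and $Z_l$ if this is at least 0.15, and zero otherwise. The choice $\chi_0(x)=1(x\ne0)$ gives their exact penalty, and $\chi_\tau(x)=1-e^{-x^2/\tau}$ gives their smooth version.

**Rationale.** The class $\Theta_s^\circ$ is the most favorable case for this approach, because the population version of the overlap penalty vanishes there. A lower bound on this class limits every refinement of the penalty.

The upper bounds come from one observation. Among any $J$ overlap-free sets, the variables belonging to more than $J/2$ of them again form an overlap-free set, and so cause no collinearity. Every other coefficient vanishes on at least half of the sets. Multiplying by such a coefficient costs one factor $1/\varepsilon$ in variance and halves the problem. Two mixtures have $2K$ supports between them, so this can happen only $L$ times.

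### 2.2 Statistical properties

We begin with the *paired design*. Here $p=q$, the pairs $(X_j,Z_j)$ are independent, and each has correlation $1-\varepsilon$, where $0<\varepsilon\le1/2$ is known. Let $\mathcal R(\cdot)=\inf_{\hat G}\sup_\theta E_\theta W(\hat G,G_\theta)$ be the minimax risk over a class, and define

$$r(n)=n^{-\frac1{4K-2}}+(n\varepsilon^{L})^{-\frac1{2L}},\qquad r_{\rm or}(n)=n^{-\frac1{4K-2}}+(n\varepsilon^{L-1})^{-\frac1{2L}}.$$

**Theorem 1:** Consider the paired design with $s,p\ge L$. With constants depending only on $K$ and $s$,

(a) $\mathcal R(\Theta_s^\circ)\asymp r^*:=\min\{1,\ (\log p/n)^{1/4}+r(n)\}$;

(b) $\max_S\mathcal R(\Theta(S))\asymp\min\{1,\ r_{\rm or}(n)\}$;

(c) $\mathcal R(\Theta_s)\gtrsim\min\{1,\ (n\varepsilon^{2K-1})^{-1/(4K-2)}\}$.

All proofs are in Appendix A. By (a), overlap does not affect the rate until $\varepsilon$ falls below $n^{-1/L+1/(2K-1)}$. For fixed $p$, uniform consistency requires $n\varepsilon^m\to\infty$, with $m$ as follows.

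| Class | $K=2$ | $K=4$ | $K=8$ | General $K$ |
|---|---|---|---|---|
| Supports known | 1 | 2 | 3 | $L-1$ |
| Overlap-free | 2 | 3 | 4 | $L$ |
| Unrestricted (lower bound) | 3 | 7 | 15 | $2K-1$ |

The same rate governs selection. Let $\Theta_s^\circ(b_0)$ be the part of $\Theta_s^\circ$ in which every $\mu_k\ge4^{-K}$ and every nonzero coefficient has magnitude at least $b_0$. A selector is correct if it returns the unordered set of subgroup supports.

**Corollary 1:** In the setting of Theorem 1, there are constants $c,C>0$, depending only on $K$ and $s$, with the following properties. If $b_0\le cr^*$, every selector errs with probability at least $1/4$ somewhere on $\Theta_s^\circ(b_0)$. For every $b_0>0$, some selector errs with probability at most $Cr^*/b_0$ throughout $\Theta_s^\circ(b_0)$.

For general designs we use three conditions. The constants $\Lambda,\kappa,\eta>0$ are fixed, while $\varepsilon$ may tend to zero.

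(A1) The eigenvalues of $\Sigma$ lie in $[\varepsilon,\Lambda]$.

(A2) $\lambda_{\min}(\Sigma_{TT})\ge\kappa$ for every nonempty overlap-free set $T$.

(A3) Every $|\mathrm{corr}(X_j,Z_l)|$ differs from 0.15 by at least $\eta$.

The paired design satisfies all three. Condition (A2) says that every near-dependence involves an overlapping pair. Condition (A3) lets the sample identify these pairs.

**Theorem 2:** Under (A1) and (A2), all overlap-free $\theta,\tilde\theta\in\Theta$ satisfy

$$W(G_\theta,G_{\tilde\theta})\le C\big\{H(\theta,\tilde\theta)^{1/(2K-1)}+\varepsilon^{-1/2}H(\theta,\tilde\theta)^{1/L}\big\},$$

where $C$ depends only on $K,\kappa,\Lambda$. If both parameters lie in the same $\Theta(S)$, then $\varepsilon^{-1/2}$ can be replaced by $\varepsilon^{-(L-1)/(2L)}$.

No separation, minimal weight, or minimal signal is needed, and the constant does not depend on dimension or sparsity. Example 1 below shows that both terms are sharp.

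We next turn to (2.2). The design and the true parameter $\theta^0$ may change with $n$. Put $\bar n=n/\{s\log(nP)\}$.

**Theorem 3:** Assume (A1)–(A3), $\theta^0\in\Theta_s^\circ$, and $\bar n\to\infty$. Fix $\gamma\ge1$ and let $\lambda_1=A\sqrt{\log(nP)/n}$, where $A$ is a sufficiently large constant. The following hold with probability tending to one, with $C$ depending only on $K,\kappa,\Lambda,\gamma,A$.

(a) If $\bar n\lambda_2\to\infty$ and $0\le\tau\le\log(nP)/n$, every global maximizer $\hat\theta$ of $Q$ over $\Theta$ satisfies $W(G_{\hat\theta},G_{\theta^0})\le Cr(\bar n)$.

(b) If $\theta^0\in\Theta(S)$, every likelihood maximizer $\theta^*$ over $\Theta(S)$ satisfies $W(G_{\theta^*},G_{\theta^0})\le Cr_{\rm or}(\bar n)$.

Thus, for paired sources and fixed $s$, no method improves on the worst-case rate of (2.2) by more than a power of $\log(np)$.

The oracle, on the other hand, is out of reach. Take fixed $p$ and $\varepsilon=n^{-a}$ with $1/L<a<1/(L-1)$. The oracle is then uniformly consistent, but no selector is, even for coefficients of constant size. This does not contradict the theorems of Zhong et al., which concern a local maximizer defined through the true supports.

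Finally, we ask how much of the gain is due to the penalty itself. An estimator is *source-blind* if permuting the $P$ columns of the data permutes its output in the same way, in distribution if it is randomized. An example is the maximizer of (2.2) with $\lambda_2=0$ and symmetric tie-breaking, which Zhong et al. call FMR-MCP.

**Theorem 4:** (a) Under the common assumptions of Theorem 3, let $s$ be fixed and $\lambda_2=0$. If $\bar n\varepsilon^{\max(L,4)}\to\infty$, the global maximizer satisfies $W(G_{\hat\theta},G_{\theta^0})\to0$ in probability.

(b) Let $K\ge4$. There are eight-variable designs, indexed by $0<\varepsilon\le1/4$ and satisfying (A1)–(A3) with absolute constants, and a fixed overlap-free $\theta^0$, such that no source-blind estimator is consistent at $\theta^0$ when $n\varepsilon^4\to0$.

For $K\ge8$ we have $L\ge4$, so FMR-MCP already reaches the optimal consistency threshold up to a logarithm. For $4\le K\le7$ we have $L=3$. With $\varepsilon=n^{-0.3}$ in (b), for instance, the overlap-penalized estimator is consistent and every source-blind estimator fails.

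## 3. Examples

All error variances in this section equal one.

**Example 1 (parity).** Given vectors $v_0,\dots,v_m$, let $G$ and $\tilde G$ be the laws of

$$v_0+\sum_{j=1}^m\pi_jv_j, \tag{3.1}$$

where $\pi\in\{0,1\}^m$ is uniform on the strings with even and odd sum, respectively. In the paired design, let $e_j^X$ and $e_j^Z$ be the coordinate vectors. We use four choices, for $t$ at most a small constant depending on $K$. The last column follows from Lemma 4(b) and $\mathrm{var}(Z_j-X_j)=2\varepsilon$.

| | $m$ | $v_0$ | $v_j$, $1\le j\le m$ | Bound on $H^2$ |
|---|---|---|---|---|
| (i) | $L$ | $t\sum_{j\le L}e_j^X$ | $t(e_j^Z-e_j^X)$ | $C\varepsilon^Lt^{2L}$ |
| (ii) | $L$ | as in (i) | as in (i), except $v_L=te_L^X$ | $C\varepsilon^{L-1}t^{2L}$ |
| (iii) | $2K-1$ | $0$ | $te_1^X$ | $Ct^{4K-2}$ |
| (iv) | $2K-1$ | $0$ | $t(e_1^Z-e_1^X)$ | $C\varepsilon^{2K-1}t^{4K-2}$ |

For $K=2$, choice (i) compares the regression functions

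$$\{t(X_1+X_2),\ t(Z_1+Z_2)\}\quad\text{and}\quad\{t(X_1+Z_2),\ t(Z_1+X_2)\}.$$

The first population has one purely molecular subgroup and one purely imaging subgroup. In the second, both subgroups use both sources. Distinguishing them takes at least a constant multiple of $\varepsilon^{-2}t^{-4}$ subjects.

**Example 2 (two squares).** Index eight variables by $i\in\mathbb Z_8$. Variables 4 and 6 are imaging variables, and the others are molecular. Let $F$ be the permutation matrix of $i\mapsto i+4$, and let $\Pi_{ij}=\frac14\cos\{\pi(i-j)/4\}$. Take $\Sigma$ to be the correlation matrix of

$$\Sigma_0(\varepsilon)=I+\tfrac34F-(\tfrac14-\varepsilon)\Pi .$$

For $k\in\mathbb Z_8$, put

$$\xi^{(k)}_i=\tfrac14\big[1+\sqrt2\cos\{\pi(i-k)/4\}\big].$$

Let $G$ be uniform on the vectors with odd $k$, and $\tilde G$ uniform on those with even $k$. These two squares differ only by a relabeling of the variables that preserves $\Sigma$. The first is overlap-free and the second is not.

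## 4. Discussion

The restriction promoted by the overlap penalty reduces the exponent of $1/\varepsilon$ from at least $2K-1$ to $\lfloor\log_2K\rfloor+1$, and no further reduction is possible. The proof of Theorem 2 uses only that overlap is a relation between pairs of variables, so it applies to any number of sources.

Condition (A2) cannot simply be dropped. If a unit vector $v$ with overlap-free support has $v'\Sigma v\le\varepsilon$, then choice (iv) with $v_j=tv$ restores the exponent $2K-1$.

Our results assume centered Gaussian covariates and no intercepts. They concern global maximizers and give no guarantee for the EM algorithm. We have not determined the sharp dependence on a growing $s$, or the source-blind exponent for $K=2,3$.

## Appendix A

### Auxiliary lemmas

Put $\|a\|_*=\|\Sigma^{-1/2}a\|$. Under (A1), $\Lambda^{-1/2}\|a\|\le\|a\|_*\le\varepsilon^{-1/2}\|a\|$. For a signed measure $\nu$, define

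$$M_d(\nu)=\sup\Big|\int\langle a,\xi\rangle^k\prod_{i=1}^d\langle b_i,\xi\rangle\,d\nu(\xi)\Big|,$$

where the supremum is over $0\le k\le2K-1$, $\|a\|_*\le1$, and $\|b_i\|\le1$. Thus $d$ counts the factors that may point in an ill-conditioned direction.

Lemma 2 is the main new step. Hermite moments, polynomial interpolation, and moment matching are used as in Wu and Yang (2020).

**Lemma 1.** Assume (A1). If $k\le3K$ and $\|a_1\|_*,\dots,\|a_k\|_*\le1$, there is a function $\psi(V,y)$ with $E_\theta\psi=\int\prod_i\langle a_i,\xi\rangle\,dG_\theta$ and $E_\theta\psi^2\le C$ on $\Theta$. Consequently,

$$\Big|\int\prod_{i=1}^k\langle a_i,\xi\rangle\,d(G_\theta-G_{\tilde\theta})\Big|\le CH(\theta,\tilde\theta), \tag{A.1}$$

and $M_d(G_\theta-G_{\tilde\theta})\le C\varepsilon^{-d/2}H(\theta,\tilde\theta)$ for $d\le L$.

*Proof.* By polarization and scaling, it suffices to take all $a_i=a$ with $\|a\|_*=1$. Then $U=a'\Sigma^{-1}V$ is standard normal. Within a component with coefficient vector $\xi$, the variable $y-\langle a,\xi\rangle U$ is independent of $U$.

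The Hermite polynomial $\mathrm{He}_k$ satisfies $E\{\mathrm{He}_k(U)U^j\}=k!\,1(j=k)$ for $j\le k$. Hence $\psi=\mathrm{He}_k(U)y^k/k!$ has mean $\langle a,\xi\rangle^k$ in this component. Its second moment is bounded because, within the component, $y$ is centered normal with variance at most $\Lambda+4$.

By the Cauchy–Schwarz inequality,

$$|E_\theta\psi-E_{\tilde\theta}\psi|\le H(\theta,\tilde\theta)\,(2E_\theta\psi^2+2E_{\tilde\theta}\psi^2)^{1/2},$$

which gives (A.1). The last claim follows from $\|b_i\|_*\le\varepsilon^{-1/2}$. ∎

**Lemma 2 (halving).** Assume (A1) and (A2). Let $g,J$ be positive integers with $gJ\le2K$. Let $\nu=\nu_1+\dots+\nu_J$, where each signed measure $\nu_i$ consists of at most $g$ atoms in the unit ball, all with support in an overlap-free set $S_i$. Let $0<t\le1$ and $\|u\|\le1$, and let $\phi:\mathbb R\to\mathbb R$ be smooth with $|\phi^{(k)}|\le t^{-k}$ for $0\le k\le gJ$. Then

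$$\Big|\int\phi(\langle u,\xi\rangle)\,d\nu\Big|\le C\sum_{d=0}^{\lfloor\log_2J\rfloor}t^{-m_d}M_d(\nu),\qquad m_d=d+g\lfloor J/2^d\rfloor-1 .$$

If $\nu$ has total mass zero, the bound on $\phi$ itself ($k=0$) is not needed.

*Proof.* We use induction on $J$. Let $T$ be the set of variables belonging to more than $J/2$ of the $S_i$. Any two of them lie in a common $S_i$, so $T$ is overlap-free. Put

$$a=\Sigma_{\cdot T}\Sigma_{TT}^{-1}u_T,\qquad b=u-a,$$

with $a=0$ if $T$ is empty. Then $b_T=0$ and $\|a\|_*^2=u_T'\Sigma_{TT}^{-1}u_T\le1/\kappa$. With $R=1+\sqrt{\Lambda/\kappa}$, the vectors $b$ and $a+zb$, for $0\le z\le1$, have norm at most $R$. Write

$$\phi(\langle u,\xi\rangle)=\phi(\langle a,\xi\rangle)+\langle b,\xi\rangle\int_0^1\phi'(\langle a+zb,\xi\rangle)\,dz. \tag{A.2}$$

On the atoms, $\langle a,\xi\rangle$ takes at most $gJ$ distinct values $x_0,x_1,\ldots\in[-R,R]$. At these points $\phi$ equals its Newton interpolant

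$$\sum_k\phi[x_0,\dots,x_k]\prod_{i<k}(x-x_i),$$

whose $k$th divided difference is at most $t^{-k}$ in absolute value. Expanding the products shows that the first term of (A.2) contributes at most $Ct^{-(gJ-1)}M_0(\nu)$. The bound on $\phi$ itself is used only for the constant term, which integrates to zero when $\nu$ has mass zero.

For $I\subset\{1,\dots,J\}$, let $b^I$ be the restriction of $b$ to the variables $j$ with $\{i:j\in S_i\}=I$. Since $b_T=0$, on the atoms we have

$$\langle b,\xi\rangle=\sum_{1\le|I|\le J/2}\langle b^I,\xi\rangle .$$

For $J=1$ this sum is empty, which proves the base case.

For $J\ge2$, put $d\nu^I=\langle b^I,\xi\rangle\,d\nu$. The factor $\langle b^I,\xi\rangle$ vanishes on the atoms of $\nu_i$ whenever $i\notin I$. After padding with zero measures, $\nu^I$ therefore satisfies the hypothesis with $\lfloor J/2\rfloor$ in place of $J$. Also, $M_d(\nu^I)\le RM_{d+1}(\nu)$.

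Apply the induction hypothesis to $\nu^I$, with direction $(a+zb)/R$ and function $x\mapsto tR^{-2K}\phi'(Rx)$. Summing over $I$ and integrating over $z$, we find that the second term of (A.2) contributes at most

$$Ct^{-1}\sum_{d=0}^{\lfloor\log_2J\rfloor-1}t^{-(d+g\lfloor J/2^{d+1}\rfloor-1)}M_{d+1}(\nu).$$

These are the terms with index at least one in the claimed bound. ∎

**Lemma 3.** Assume (A1) and (A2), and let $G,\tilde G$ be the mixing measures of two overlap-free parameters in $\Theta$.

(a) For $0<t\le1$, $W(G,\tilde G)\le C\{t+t^{2-2K}\max_{d\le L}M_d(G-\tilde G)\}$.

(b) If $M_d(G-\tilde G)\le\varepsilon^{-d/2}\delta$ for all $d\le L$, then

$$W(G,\tilde G)\le C\{\delta^{1/(2K-1)}+(\varepsilon^{-D/2}\delta)^{1/L}\}$$

with $D=L$. If both parameters lie in one $\Theta(S)$, this holds with $D=L-1$.

*Proof.* Lemma 3.1 of Doss et al. (2023) states that the distance $W$ between two $K$-atomic laws on $\mathbb R^m$ is at most $K^2\sqrt m$ times the largest distance between their one-dimensional projections. Apply it in the span of the atoms, where $m\le2K$. By Kantorovich duality, there are a unit vector $u$ and a 1-Lipschitz function $f$ with

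$$W(G,\tilde G)\le C\int f(\langle u,\xi\rangle)\,d(G-\tilde G).$$

The convolution $f_t$ of $f$ with the $N(0,t^2)$ density satisfies $|f_t-f|\le t$ and $|f_t^{(k)}|\le Ct^{1-k}$ for $1\le k\le2K$. Apply Lemma 2 to $f_t/(Ct)$, taking $(g,J)=(1,2K)$ in general and $(g,J)=(2,K)$ in the oracle case. In both cases $\lfloor\log_2J\rfloor=D$, $m_0=2K-1$, and $m_D=L$. We obtain

$$W(G,\tilde G)\le Ct\Big\{1+\sum_{d=0}^Dt^{-m_d}M_d(G-\tilde G)\Big\}.$$

With $J_d=\lfloor J/2^d\rfloor$, the differences $m_d-m_{d+1}=g\lceil J_d/2\rceil-1$ are nonincreasing. Hence $m_d$ is convex in $d$ and at most $2K-1$, which proves (a).

For the same reason, $t^{-m_d}\varepsilon^{-d/2}$ is largest at $d=0$ or $d=D$. Under the hypothesis of (b), therefore,

$$W(G,\tilde G)\le Ct\{1+\delta t^{-(2K-1)}+\varepsilon^{-D/2}\delta t^{-L}\}.$$

Take $t=\delta^{1/(2K-1)}+(\varepsilon^{-D/2}\delta)^{1/L}$. If this exceeds one, use $W\le2$. If it is zero, let $t\downarrow0$. ∎

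**Lemma 4.** Consider two models with unit error variances whose mixing measures $G,\tilde G$ have at most $K$ atoms each. Suppose that $\|\Sigma^{1/2}(\xi-\tilde\xi)\|\le\Delta\le1/4$ for any two of these atoms. The following hold with $C$ depending only on $K$ and $m$.

(a) If all moments of order less than $m$ agree, then $H^2\le C\Delta^{2m}$.

(b) If $G,\tilde G$ are given by (3.1), then $H^2\le C\prod_{j=1}^m\|\Sigma^{1/2}v_j\|^2$.

*Proof.* Choose an atom $\xi_0$ of $G$ with mass at least $1/K$. Condition on $V$ and subtract $\langle V,\xi_0\rangle$ from $y$. The conditional densities $f,\tilde f$ become mixtures of $\varphi(y-w)$ with $w=\langle V,\xi-\xi_0\rangle$, and $f\ge\varphi/K$. Let $\omega$ be the maximum of $|w|$ over all atoms.

In both cases,

$$f(y)-\tilde f(y)=\int\varphi^{(m)}(y-x)\,d\Gamma(x)$$

for a signed measure $\Gamma$ on $[-\omega,\omega]$. In (a), this follows from Taylor's formula with integral remainder, and the total variation satisfies $\|\Gamma\|\le2\omega^m$. In (b), put $w_0=\langle V,v_0-\xi_0\rangle$ and $w_j=\langle V,v_j\rangle$ for $j\ge1$. Then

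$$f(y)-\tilde f(y)=2^{1-m}\prod_{j=1}^mw_j\int_{[0,1]^m}\varphi^{(m)}\Big(y-w_0-\sum_{j=1}^mz_jw_j\Big)dz,$$

so $\|\Gamma\|\le\prod_{j=1}^m|w_j|$.

Next,

$$\int\frac{\varphi^{(m)}(y-x)^2}{\varphi(y)}\,dy=e^{x^2}\int \mathrm{He}_m(z+x)^2\varphi(z)\,dz\le Ce^{2x^2}.$$

By Minkowski's inequality, the conditional squared Hellinger distance is at most $K\int(f-\tilde f)^2/\varphi\le C\|\Gamma\|^2e^{2\omega^2}$. Moreover, $Ee^{4\omega^2}\le2K(1-8\Delta^2)^{-1/2}\le3K$. Hence $H^2\le C(E\|\Gamma\|^4)^{1/2}$. Gaussian moment bounds and Hölder's inequality give both claims. ∎

### Proof of Theorem 1

*Lower bounds.* In each choice of Example 1, both measures have at most $K$ atoms, because $2^{L-1}\le K$. Each atom has at most $L\le s$ nonzero entries. Atoms of $G$ are at distance at least $t$ from those of $\tilde G$, so $W(G,\tilde G)\ge t$. For $t$ below a constant depending on $K$, the atoms lie in the unit ball and Lemma 4 applies.

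Choices (i) and (iii) lie in $\Theta_s^\circ$, and (iv) lies in $\Theta_s$. In (ii), each string of the first $L-1$ bits has one even and one odd completion, so the two measures lie in a common $\Theta(S)$. The same holds in (iii), with every $S_k=\{X_1\}$.

In each case take $t$ to be a small multiple of the corresponding rate, truncated at one, so that $nH^2\le1/4$. The two sample laws then have total variation distance at most $1/2$. Every test between them has maximal error at least $1/4$, and every estimator has maximal risk at least $t/8$. This proves all lower bounds except the one involving $\log p$.

For that term we may assume $p\ge4$, since otherwise (iii) dominates it. Consider

$$G_j=\tfrac12(\delta_{te_j^X}+\delta_{-te_j^X}),\qquad j\le p,\quad t\le1/2.$$

These measures are at mutual distance $\sqrt2t$. The Kullback–Leibler divergence of each model from the model with zero coefficients is at most the corresponding $\chi^2$ divergence, which equals $E\cosh(t^2X_j^2)-1\le Ct^4$. By Fano's inequality, every estimator of $j$ has maximal error probability at least

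$$1-(Cnt^4+\log2)/\log p.$$

This is at least $1/4$ when $t=c\min\{1,(\log p/n)^{1/4}\}$ and $c$ is small.

*Upper bounds.* Put $B=\lceil\log p\rceil+1$. For (a) we may assume $n\ge4B$, because otherwise $r^*\asymp1$. Split the sample in half and write $G=G_\theta$.

Since $\alpha_j\beta_j=0$ on every atom, the calculation in Lemma 1 gives

$$\zeta_j:=\tfrac12E\{(X_j^2-1)y^2\}=\int\{\alpha_j+(1-\varepsilon)\beta_j\}^2dG\ \ge\ \tfrac14\int(\alpha_j^2+\beta_j^2)\,dG.$$

Estimate $\zeta_j$ from the first half by the median of $B$ equal block means, and let $e_n=\max_j|\hat\zeta_j-\zeta_j|$. Chebyshev's inequality and a union bound give

$$\Pr(e_n>x\sqrt{B/n})\le p\,2^B(C/x^2)^{B/2}\le(C'/x)^B.$$

As $B\ge2$, it follows that $Ee_n\le C\sqrt{\log p/n}$.

Keep the $\min(Ks,p)$ pairs with the largest $\hat\zeta_j$, and let $\mathcal U$ be their variables. At most $Ks$ pairs have $\zeta_j>0$. If one of these is omitted, a pair with $\zeta_j=0$ is kept. Hence every omitted pair has $\zeta_j\le2e_n$. Let $G_{\mathcal U}$ be obtained from $G$ by setting the coordinates outside $\mathcal U$ to zero. Then $W(G,G_{\mathcal U})^2\le8Kse_n$, and so

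$$EW(G,G_{\mathcal U})\le C(\log p/n)^{1/4}.$$

Because $\mathcal U$ is a union of pairs, $(\Sigma^{1/2}\xi)_{\mathcal U}$ has the same law under $G$ and $G_{\mathcal U}$. It has a bounded number of mixed moments of order at most $3K$. By Lemma 1, the second half of the sample estimates these with maximal error $e_n'$ satisfying $Ee_n'\le Cn^{-1/2}$.

Among the overlap-free mixing measures from $\Theta$ that use only $\mathcal U$, let $\hat G$ minimize the maximal deviation from these estimates. Its moments differ from those of $G_{\mathcal U}$ by at most $2e_n'$. Writing each linear factor as $\langle\Sigma^{-1/2}a,\Sigma^{1/2}\xi\rangle$ and expanding gives

$$M_d(\hat G-G_{\mathcal U})\le C\varepsilon^{-d/2}e_n',\qquad d\le L.$$

Lemma 3(b) and Jensen's inequality yield $EW(\hat G,G_{\mathcal U})\le Cr(n)$. Together with $W\le2$, this proves (a).

For (b), omit the screening step, let $\mathcal U$ consist of the pairs meeting $\bigcup_kS_k$, and minimize over $\Theta(S)$. Lemma 3(b) then applies with $D=L-1$. ∎

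### Proof of Corollary 1

In choices (i) and (iii), the two measures have different sets of supports; in (iii), only $G$ has the empty support. The measures $G_j$ also have different supports. All their nonzero coefficients have magnitude at least $t$. After splitting atoms if necessary, each measure has $K$ weights of size at least $4^{-K}$. The testing bounds above therefore prove the first claim.

For the second, put $\mu_0=4^{-K}$ and suppose that $W(\hat G,G)<\mu_0b_0/(2K)$. Retain the atoms of $\hat G$ with mass at least $\mu_0/K$. Each is at distance less than $b_0/2$ from a true atom. Conversely, an optimal coupling sends mass at least $\mu_0/K$ from each true atom to some fitted atom. That atom is retained and is at distance less than $b_0/2$.

Thresholding the retained atoms at $b_0/2$ thus returns exactly the true supports. Markov's inequality, applied to the estimator of Theorem 1(a), completes the proof. ∎

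### Proof of Theorem 2

By Lemma 1, Lemma 3(b) applies with $\delta=CH(\theta,\tilde\theta)$. ∎

### Proof of Theorem 3

We first bound the Hellinger error, using the randomized discretization method of Barron et al. (2008). Put $\ell=\log(nP)$ and $h=\sqrt{\ell/n}$, so that $h\le1$ for large $n$. Define

$$N(\theta)=\sum_{k,j}\min(|\xi_{kj}|/h,1),\qquad \mathcal L_n(\theta)=\sum_i\log\frac{f_\theta(y_i\mid V_i)}{f_{\theta^0}(y_i\mid V_i)}.$$

Since $\log P=o(n)$, Gaussian concentration and (A3) imply that two events have probability tending to one. The first is $\max_j\sum_iV_{ij}^2\le2n$. The second is that $c_{jl}>0$ exactly for the overlapping pairs. We work on both.

Consider the grid of parameters whose weights are proportional to integers in $\{0,\dots,n\}$, whose standard deviations lie in $n^{-1}\mathbb Z\cap[1/2,2]$, and whose coefficients lie in $h\mathbb Z\cap[-2,2]$. On this grid, $N$ counts the nonzero coefficients. At most $(2n+1)^{2K}(4KP/h)^m$ grid points have $N=m$. Hence, for a large constant $C_0$, the sum of $\exp[-C_0\ell\{1+N(\tilde\theta)\}]$ over the grid is at most $1/n$.

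Also, $E\exp\{\mathcal L_n(\tilde\theta)/2\}\le\exp\{-nH^2(\tilde\theta,\theta^0)/2\}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every grid point satisfies

$$\mathcal L_n(\tilde\theta)\le-nH^2(\tilde\theta,\theta^0)+2C_0\ell\{1+N(\tilde\theta)\}. \tag{A.3}$$

Now fix the data and any $\theta\in\Theta$. Form $\theta^+$ by taking weights proportional to $\lceil n\mu_k\rceil$ and standard deviations $\lceil n\sigma_k\rceil/n$. Then $f_{\theta^+}\ge e^{-(K+2)/n}f_\theta$ pointwise. Consequently,

$$\mathcal L_n(\theta)\le\mathcal L_n(\theta^+)+K+2,\qquad nH^2(\theta,\theta^+)\le K+2.$$

Form $\tilde\theta$ from $\theta^+$ by rounding each coefficient, independently and without bias, to a neighboring multiple of $h$. Write $E^*$ for expectation over this rounding. The rounding variances $v_{kj}$ are at most $\min(h|\xi_{kj}|,h^2)$, so they sum to at most $h^2N(\theta)$. Moreover, $E^*N(\tilde\theta)=N(\theta)$.

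Let $w_{ik}$ be the posterior membership probabilities under $\theta^+$. By Jensen's inequality, $\log(f_{\tilde\theta}/f_{\theta^+})$ at subject $i$ is at least the $w_{ik}$-average of the componentwise log ratios. Unbiasedness removes the linear terms, and $\sigma_k^+\ge1/2$. Therefore

$$E^*\mathcal L_n(\tilde\theta)-\mathcal L_n(\theta^+)\ge-2\sum_{i,k,j}w_{ik}V_{ij}^2v_{kj}\ge-4\ell N(\theta).$$

Convexity of $H^2$ and the formula for two normal laws with equal variance give

$$H^2(\tilde\theta,\theta^+)\le\sum_k\mu_k^+\|\Sigma^{1/2}(\tilde\xi_k-\xi_k)\|^2. \tag{A.4}$$

As $\Sigma$ has unit diagonal, $nE^*H^2(\tilde\theta,\theta^+)\le\ell N(\theta)$. Take $E^*$ in (A.3), and use

$$H^2(\theta,\theta^0)\le3\{H^2(\theta,\theta^+)+H^2(\theta^+,\tilde\theta)+H^2(\tilde\theta,\theta^0)\}.$$

This yields, simultaneously for all $\theta\in\Theta$,

$$\mathcal L_n(\theta)\le-\tfrac n3H^2(\theta,\theta^0)+C_1\ell\{1+N(\theta)\}. \tag{A.5}$$

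For (b), we have $\mathcal L_n(\theta^*)\ge0$ and $N(\theta^*)\le Ks$. Thus $H^2(\theta^*,\theta^0)\le C/\bar n$, and Theorem 2 gives the claim.

For (a), take $A\ge2C_1+2$. The MCP satisfies

$$\tfrac12\lambda_1\min(x,\gamma\lambda_1)\le\rho(x;\gamma,\lambda_1)\le\tfrac12\gamma\lambda_1^2.$$

The MCP term subtracted in (2.2) is therefore at least $A\ell N(\theta)/2$ at every $\theta$, and at most $Ks\gamma A^2\ell/2$ at $\theta^0$. Let $\Omega(\theta)$ denote the last sum in (2.2), so that $\Omega(\theta^0)=0$. Combining $Q(\hat\theta)\ge Q(\theta^0)$ with (A.5) gives, for any $\lambda_2\ge0$,

$$H^2(\hat\theta,\theta^0)+h^2N(\hat\theta)+\lambda_2\Omega(\hat\theta)\le C/\bar n. \tag{A.6}$$

Since $\bar n\lambda_2\to\infty$, eventually $\Omega(\hat\theta)<0.15(1-e^{-1})^2$. No component then has both coefficients of an overlapping pair larger than $\sqrt\tau$ in magnitude. Setting all coefficients of magnitude at most $\sqrt\tau$ to zero therefore gives an overlap-free $\bar\theta\in\Theta$.

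Because $\sqrt\tau\le h$, the squares of the removed coefficients sum to at most $h^2N(\hat\theta)\le C/\bar n$. By (A1) and the argument for (A.4), both $W(G_{\bar\theta},G_{\hat\theta})$ and $H(\bar\theta,\hat\theta)$ are at most $C\bar n^{-1/2}$. Theorem 2, applied to $\bar\theta$ and $\theta^0$, proves (a). ∎

### Proof of Theorem 4

*Part (a).* Inequality (A.6) remains valid with $\lambda_2=0$. It gives $H(\hat\theta,\theta^0)\le C\bar n^{-1/2}$ and $\sum_k\|\hat\xi_k\|_1\le N(\hat\theta)\le Cs$.

For every overlapping pair, $\int\alpha_j^2\beta_l^2\,dG_{\theta^0}=0$. By (A.1) with four coordinate factors,

$$\sum_k\hat\mu_k\hat\alpha_{kj}^2\hat\beta_{kl}^2\le z_n:=C(\bar n\varepsilon^4)^{-1/2}\to0.$$

In component $k$, set to zero all coefficients of magnitude at most $x_k=(z_n/\hat\mu_k)^{1/4}$, with $x_k=\infty$ if $\hat\mu_k=0$. By the last display, the resulting measure $\bar G$ is overlap-free. When $\hat\mu_k>0$, the removed part of $\hat\xi_k$ has squared norm at most $x_k\|\hat\xi_k\|_1$. Hence $W(\bar G,G_{\hat\theta})\le Cz_n^{1/8}$.

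The polynomials defining $M_d$ have uniformly bounded Lipschitz constants on the unit ball. Together with Lemma 1, this gives

$$\max_{d\le L}M_d(\bar G-G_{\theta^0})\le C\{z_n^{1/8}+(\bar n\varepsilon^L)^{-1/2}\}\to0.$$

Apply Lemma 3(a), let $n\to\infty$, and then let $t\downarrow0$.

*Part (b).* We use Example 2. The matrix $\Pi$ is the orthogonal projection onto the plane $\mathcal N$ spanned by $(\cos(\pi i/4))_i$ and $(\sin(\pi i/4))_i$. On this plane $F=-I$. Thus $\Sigma_0(\varepsilon)$ has eigenvalue $\varepsilon$ on $\mathcal N$, and eigenvalues $1/4$ and $7/4$ on its orthogonal complement. Its diagonal is constant and lies in $[15/16,1]$, so (A1) holds with $\Lambda=2$.

Variables $i$ and $i+4$ have correlation at least $3/4$. All other correlations between distinct variables are at most $1/15$ in magnitude. Hence (A3) holds, and the overlapping pairs are $\{0,4\}$ and $\{2,6\}$.

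Every nonzero $v\in\mathcal N$ has $v_4=-v_0$, $v_6=-v_2$, and $(v_0,v_2)\ne0$. Its support therefore contains an overlapping pair. Since $\mathcal N$ is the kernel of $\Sigma_0(0)$, each of the finitely many overlap-free principal submatrices of $\Sigma_0(0)$ is positive definite. As $\Sigma\succeq\Sigma_0(0)$, (A2) holds with an absolute $\kappa$.

For odd $k$ and even $i$, the quantity $\sqrt2\cos\{\pi(i-k)/4\}$ equals $\pm1$ and changes sign under $i\mapsto i+4$. So $G$ is overlap-free. Each $\xi^{(k)}$ has norm one, and we take $\theta^0$ with $G_{\theta^0}=G$.

A polynomial of degree at most three in $\xi^{(k)}$ is a trigonometric polynomial of degree at most three in $\pi k/4$. Its average over any four equally spaced angles is its constant term. Thus $G$ and $\tilde G$ share all moments of order at most three. Differences between atoms lie in $\mathcal N$, so for small $\varepsilon$, Lemma 4(a) applies with $\Delta^2\le C\varepsilon$ and $m=4$. It gives $H^2\le C\varepsilon^4$. When $n\varepsilon^4\to0$, the total variation distance between the two sample laws therefore tends to zero.

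The cyclic shift $i\mapsto i+1$ preserves $\Sigma$ and maps $G$ to $\tilde G$. For a source-blind $\hat G$, the law of $W(\hat G,G)$ under $G$ therefore equals the law of $W(\hat G,\tilde G)$ under $\tilde G$.

Let $w=W(G,\tilde G)$, a positive constant. The events $\{W(\hat G,G)<w/2\}$ and $\{W(\hat G,\tilde G)<w/2\}$ are disjoint. It follows that

$$\Pr\nolimits_{\theta^0}\{W(\hat G,G)<w/2\}\le\tfrac12+o(1),$$

so $\hat G$ is not consistent at $\theta^0$. ∎
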